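# A Short Proof of the Min-Mean Inequality for Vehicle Circulation Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a station where $k$ trips end and $k$ trips start in every period of length $T$, and let turnaround times be measured modulo $T$, with values in $[0,T)$. The min-mean inequality of Van Lieshout states that every perfect matching of ends to starts has a total turnaround time of at least the mean over all such matchings minus $T(k-1)/2$. The original proof solves the case of alternating ends and starts and then deforms a general timetable into that case. We prove the inequality directly, by summing one elementary estimate over the pairs of arcs in the matching. The argument requires no auxiliary lemma and allows simultaneous events. Evaluating the estimate exactly gives the slack of the inequality and all cases of equality.

## 1 Introduction

The fleet needed for a periodic timetable depends on how long vehicles stand idle between trips. At a terminal station, this idle time is determined by a matching of arrivals to departures. As an example, take an hourly timetable with arrivals at xx:00 and xx:30 and departures at xx:10 and xx:40. One matching has a total turnaround time of 20 minutes. The other has a total of 80 minutes, and thus costs one more vehicle. The mean of the two totals is 50 minutes.

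For a fixed timetable, the matching problem is well understood. Its study goes back to Orlin (1982) and Serafini and Ukovich (1989). Liebchen (2001) and Van Lieshout (2019) show that it can be solved greedily, and Van Lieshout and Van Rossum (2025) give an $O(k\log k)$ algorithm. When the timetable is itself a decision, however, one also needs bounds on the idle time that are linear in the activity durations. The *min-mean inequality* of Van Lieshout (2019, Theorem 6) is such a bound, and it underlies the min-mean cuts in that work. In the example, it gives the exact minimum of $50-60/2=20$ minutes.

The only earlier proof that we know of is the original one, which has three stages. First, for alternating arrivals and departures, the turnaround arcs are partitioned into $k$ cyclic shifts, whose costs are computed and of which the shortest is an optimal matching. Second, the bound is expressed through an average over all $k!$ matchings. Third, departures are moved one at a time towards an alternating pattern, while the gap between the average and the optimum is tracked. Our comparison and theorem numbers refer to the 2019 report, which was later published as Van Lieshout (2021).

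In this paper, we replace all three stages by one observation: exchanging the departures of two vehicles increases their total turnaround time by at most one period. Summing over the pairs of vehicles gives the inequality. The events are never sorted or moved, and no property of optimal matchings is used. The observation is a four-arc instance of the cycle bounds of Odijk (1996), and we prove it in place. What we add is that the min-mean inequality is a sum of these bounds.

Our contributions are therefore (1) a short, self-contained proof of the min-mean inequality and (2) an exact formula for its slack. For completeness, we also derive the optimality of the greedy algorithm (Van Lieshout, 2019, Theorem 4) from the same exchange, without claiming novelty for that argument. The NP-completeness theorem in the same report is a separate result, which we do not treat.

Section 2 fixes the notation. In Section 3, we prove the inequality and compute its slack. Section 4 covers the greedy algorithm, and Section 5 concludes.

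## 2 Vehicle Circulation Scheduling

Fix a station and a period $T>0$. Let $E_{\mathrm{end}}$ and $E_{\mathrm{start}}$ be the sets of end events and start events at the station, each of size $k\geq 1$. Every event $e$ has a time $\pi_e\in[0,T)$, and different events may have the same time. The set of turnaround arcs is $A_{\mathrm{turn}}=E_{\mathrm{end}}\times E_{\mathrm{start}}$. The duration of an arc $(e,f)$ is the unique number $x_{e,f}$ with

$$x_{e,f}\equiv \pi_f-\pi_e \pmod T \qquad\text{and}\qquad 0\leq x_{e,f}<T. \tag{1}$$

A *perfect matching* is a set $M\subseteq A_{\mathrm{turn}}$ that covers every event exactly once. For a set of arcs $B$, we write $x(B)=\sum_{a\in B}x_a$. Thus $x(M)$ is the total turnaround time of $M$.

This is the setting of Van Lieshout (2019), where the period in the inequality is written $T_s$. That symbol stands for the period modulo which the durations at station $s$ are measured: the global period in the original turnaround graph, or the local period in the contracted graph. Since $T$ is arbitrary here, both cases are covered.

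## 3 The Min-Mean Inequality

### 3.1 Proof of the Inequality

**Theorem 1** (Van Lieshout, 2019, Theorem 6). *Let the durations satisfy (1). For every perfect matching $M$,*

$$x(M)\;\geq\;\frac1k\sum_{a\in A_{\mathrm{turn}}}x_a-T\,\frac{k-1}{2}. \tag{2}$$

*Proof.* Number the events so that $M=\{(e_1,f_1),\dots,(e_k,f_k)\}$, and write $x_{ij}$ for $x_{e_i,f_j}$. For $i<j$, let

$$\Delta_{ij}=x_{ij}+x_{ji}-x_{ii}-x_{jj}.$$

Modulo $T$, the four event times cancel, so $\Delta_{ij}$ is an integer multiple of $T$. All durations lie in $[0,T)$, so $\Delta_{ij}<2T$. Hence $\Delta_{ij}\leq T$.

In the sum of all $\Delta_{ij}$, every arc outside $M$ is added once and every arc of $M$ is subtracted $k-1$ times. Therefore,

$$x(A_{\mathrm{turn}})-k\,x(M)\;=\;\sum_{i<j}\Delta_{ij}\;\leq\; T\,\frac{k(k-1)}{2}. \tag{3}$$

Dividing by $k$ and rearranging gives (2). $\square$

The name of the inequality reflects that each arc lies in a fraction $1/k$ of all perfect matchings, so that $x(A_{\mathrm{turn}})/k$ is their mean turnaround time. The proof does not use this interpretation.

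Mixed integer formulations often allow durations in the closed interval $[0,T]$. In that case, $\Delta_{ij}=2T$ is possible only if $x_{ij}=x_{ji}=T$ and $x_{ii}=x_{jj}=0$, which forces the four events to be simultaneous. The same proof therefore gives (2) for durations in $[0,T]$, provided that no two start events are simultaneous, as is the case under a positive headway. Some such proviso is needed: for $k=2$, the four values just listed violate (2).

### 3.2 Slack and Equality

Van Lieshout (2019) also shows that the bound is attained when ends and starts alternate. We recover this fact, together with its converse, by evaluating $\Delta_{ij}$ exactly.

We view times as points on a circle of circumference $T$, and keep the numbering from the proof of Theorem 1. The *waiting interval* $W_i$ is the closed interval of length $x_{ii}$ that runs forward from $\pi_{e_i}$ to $\pi_{f_i}$. We count the overlaps of these intervals by

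$$c_{ij}=\bigl|\{\pi_{e_i},\pi_{e_j}\}\cap W_i\cap W_j\bigr| \qquad\text{and}\qquad c(M)=\sum_{i<j}c_{ij}.$$

In words, $c_{ij}$ is the number of instants per period at which one of the two vehicles arrives and both are present.

**Proposition 2.** *Let the durations satisfy (1). For every perfect matching $M$,*

$$x(M)\;=\;\frac1k\sum_{a\in A_{\mathrm{turn}}}x_a-T\,\frac{k-1}{2}+\frac{T}{k}\,c(M). \tag{4}$$

*In particular, (2) holds with equality if and only if the waiting intervals of $M$ are pairwise disjoint.*

*Proof.* Fix $i<j$ and let $b\in[0,T)$ be congruent to $\pi_{e_j}-\pi_{e_i}$. Modulo $T$, we have $x_{ij}\equiv x_{jj}+b$ and $x_{ji}\equiv x_{ii}-b$. Reducing to $[0,T)$ gives

$$x_{ij}=x_{jj}+b-\alpha T,\qquad x_{ji}=x_{ii}-b+(1-\beta)T,$$

where $\alpha\in\{0,1\}$ indicates whether $x_{jj}+b\geq T$, and $\beta\in\{0,1\}$ indicates whether $b\leq x_{ii}$.

Now $\beta=1$ exactly when $\pi_{e_j}\in W_i$. Likewise, $\alpha=1$ exactly when $\pi_{e_i}\in W_j$ and $\pi_{e_i}\neq\pi_{e_j}$. Thus $\alpha+\beta=c_{ij}$, and

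$$\Delta_{ij}=T(1-c_{ij}).$$

Substituting this into the equality in (3) yields (4).

Finally, $c_{ij}=0$ if and only if $W_i$ and $W_j$ are disjoint. Indeed, if they have a common point, we can move backwards from it inside both intervals until we reach $\pi_{e_i}$ or $\pi_{e_j}$. $\square$

Disjoint waiting intervals mean that, after renumbering and choosing suitable representatives modulo $T$,

$$\pi_{e_1}\leq\pi_{f_1}<\pi_{e_2}\leq\pi_{f_2}<\dots<\pi_{e_k}\leq\pi_{f_k}<\pi_{e_1}+T.$$

Hence, the right-hand side of (2) equals the minimum turnaround time precisely when ends and starts alternate in this sense. This includes every station at which a single line terminates with equally spaced services. In particular, the constant $T(k-1)/2$ is best possible for every $k$.

## 4 The Greedy Algorithm

The greedy algorithm repeatedly takes any unmatched end event $e$ and assigns to it an unmatched start event $f$ that minimizes $x_{e,f}$, breaking ties arbitrarily. Van Lieshout (2019) proves its optimality through a characterization of optimal matchings by inventory functions. The divisibility used in Theorem 1 makes that characterization unnecessary.

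The proof below is the classical exchange argument for Monge sequences, due to Hoffman (1963). Greedy solvability of the periodic assignment problem was already reported by Liebchen (2001). We know that report only from its abstract, and it may contain a similar proof.

**Theorem 3** (Van Lieshout, 2019, Theorem 4). *Let the durations satisfy (1). Every run of the greedy algorithm returns a perfect matching of minimum total turnaround time.*

*Proof.* We use induction on $k$, the case $k=1$ being trivial. Let $(e,f)$ be the first arc selected, and let $M$ be an optimal matching. If $(e,f)\notin M$, then $M$ contains two distinct arcs $(e,f')$ and $(e',f)$. Replacing them by $(e,f)$ and $(e',f')$ changes $x(M)$ by

$$(x_{e,f}-x_{e,f'})+(x_{e',f'}-x_{e',f}).$$

This is an integer multiple of $T$, because the event times cancel. The first bracket is at most $0$ by the choice of $f$, and the second is less than $T$. The change is therefore at most $0$, so some optimal matching contains $(e,f)$.

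The remaining steps form a run of the greedy algorithm on the instance without $e$ and $f$, and are optimal for that instance by induction. $\square$

## 5 Conclusion and Future Research

We showed that the min-mean inequality is the sum of $\binom{k}{2}$ bounds, one for each pair of arcs in a matching. Each bound holds because a multiple of $T$ that is smaller than $2T$ is at most $T$. The slack of the sum counts the overlaps between waiting vehicles.

Formula (4) suggests a way to strengthen the min-mean cuts. If the constraints of a timetabling instance force $c(M)\geq r$ for every feasible timetable and matching at a station, then the cut at that station can be raised by $rT/k$. It remains to be investigated whether useful values of $r$ can be found by preprocessing realistic instances.
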